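# A Short Proof That Attention Nests Vector Autoregressions and Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antolín-Díaz and Rubio-Ramírez (2026) show that multi-head attention is a time-varying VAR with low-rank coefficients, and that it nests constant-coefficient VARs and factor models. I give a simpler proof. With constant attention weights of full rank and a shared value matrix, the lagged regressors can be recovered from the head outputs. One substitution then proves both nesting results, with no coefficient matching and no rank factorization. I also settle when the required weights exist, which the original proof assumes. With $n$ variables, $L\ge2$ lags, at least $L$ heads of dimension at least $n$, and no score biases, the model represents every VAR($L$) if and only if its embedding dimension is at least $n+1$. With head-specific score biases, dimension $n$ is enough.

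**Keywords:** Multi-head attention, vector autoregression, factor models, distributed lags.

**JEL Classification:** C32, C38, C45

## 1 Introduction

An attention layer forecasts a time series from weighted averages of its lags. Antolín-Díaz and Rubio-Ramírez (2026), henceforth ADRR, turn this into an econometric model. Their main theorem, spread over their Propositions 2–6, has two directions. Every attention model is a VAR with time-varying coefficients of restricted rank. Conversely, given enough heads, every constant-coefficient VAR and every factor VAR is an attention model.

The first direction follows by expanding the definitions, here as in ADRR. The work lies in the converse. ADRR expand the attention model as a VAR, match its coefficients to the target entry by entry, lift the solution to the embedding space, and factor the resulting matrix for each head. They then repeat the argument for factor models.

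This paper starts from the target instead. It writes the target's regressors in terms of the head outputs and substitutes. The resulting expression is already an attention model, and its parameters can be read off, intercept included. Propositions 1 and 2 below prove the whole theorem under ADRR's hypotheses, using only matrix multiplication and one-sided inverses.

The remaining results are supplements and are not used in that proof. The main one concerns ADRR's hypothesis that the attention weights are constant and of full rank. One spare embedding coordinate makes it attainable. Without that coordinate, or score biases in its place, a general VAR cannot be represented with any number of heads.

**Related literature.** In econometrics, replacing lags by fixed weighted sums of lags goes back to Koyck (1954) and Almon (1965). The proof below rests on the familiar fact that a one-to-one linear transformation of the regressors does not change the set of regression functions. Wang et al. (2022) study VARs with low rank across responses, predictors and lags, the structure found in Proposition 1.

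In machine learning, Lu and Yang (2025) and Duthé et al. (2025) read attention as an autoregression with data-dependent coefficients. Cordonnier et al. (2020) show that attention can express convolutions. Their main construction concentrates each head on one position by sending scores to infinity, and their appendix relaxes this to a spanning condition on the weights. Two papers are closest to the argument used here. Li et al. (2021) give all heads the same value matrix and put the target in the output matrix, with each head concentrated on one position. De Feo (2026) keeps the scores finite and lets the output matrix undo an invertible mixing of the inputs, and one of his positional encodings is of Vandermonde type. These three devices are theirs. What I add is their reduction to a single identity that proves the ADRR theorem for prescribed weights, embedding and loadings, together with the sharp embedding dimension.

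**Organization of the paper.** Section 2 states and proves the theorem. Section 3 determines when its hypothesis on the weights can be met. Section 4 treats factor models with infinitely many lags, and Section 5 concludes.

## 2 Multi-Head Attention Models

### 2.1 Notation and definitions

Collect $L$ lags of an $n$-dimensional series in the window $\mathbf Y_t=[\boldsymbol y_{t-1}\ \cdots\ \boldsymbol y_{t-L}]\in\mathbb R^{n\times L}$. Its embedding is

$$
\mathbf X_t=[\boldsymbol x_{t-1}\ \cdots\ \boldsymbol x_{t-L}]=\mathbf P+\mathbf W_x\mathbf Y_t, \tag{1}
$$

where $\mathbf W_x\in\mathbb R^{d\times n}$ and $\mathbf P=[\boldsymbol p_1\ \cdots\ \boldsymbol p_L]\in\mathbb R^{d\times L}$. Head $m=1,\dots,H$ has scores and weights

$$
s^m_{t,\ell}=\frac{(\mathbf W_q^m\boldsymbol x_{t-1})^\top(\mathbf W_k^m\boldsymbol x_{t-\ell})}{\sqrt{d_k}},
\qquad
\alpha^m_{t,\ell}=\frac{\exp(s^m_{t,\ell})}{\sum_{j=1}^L\exp(s^m_{t,j})}, \tag{2}
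$$

with $\mathbf W_q^m,\mathbf W_k^m\in\mathbb R^{d_k\times d}$. The weight vectors form the mixing matrix $\mathbf M_t=[\boldsymbol\alpha_t^1\ \cdots\ \boldsymbol\alpha_t^H]\in\mathbb R^{L\times H}$. The head outputs and the conditional mean are

$$
\boldsymbol c_t^m=\mathbf W_v^m\mathbf X_t\boldsymbol\alpha_t^m,
\qquad
g(\mathbf Y_t)=\boldsymbol b_\mu+\mathbf W_\mu\sum_{m=1}^H\mathbf W^{O,m}\boldsymbol c_t^m, \tag{3}
$$

with $\mathbf W_v^m\in\mathbb R^{d_v\times d}$, $\mathbf W^{O,m}\in\mathbb R^{d\times d_v}$, $\mathbf W_\mu\in\mathbb R^{n\times d}$ and $\boldsymbol b_\mu\in\mathbb R^n$. Write $\mathbf C_t=[\boldsymbol c_t^1\ \cdots\ \boldsymbol c_t^H]$.

Equations (1)–(3) are ADRR's multi-head model. Their single-head model has $H=1$ and $\mathbf W^{O,1}=\mathbf I_d$, and adds a lag-specific bias to each score. The two propositions of this section never use the form of the scores, so they hold with or without biases.

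The model *represents* a target conditional mean

$$
\boldsymbol a_0+\sum_{\ell=1}^L\mathbf A_\ell\,\boldsymbol y_{t-\ell} \tag{4}
$$

if $g$ equals (4) at every window in $\mathbb R^{n\times L}$.

### 2.2 From attention to VARs

**Proposition 1** (Time-varying VAR form and rank restrictions). *Let $\mathbf B^m=\mathbf W_\mu\mathbf W^{O,m}\mathbf W_v^m\mathbf W_x$. For all parameter values, $g(\mathbf Y_t)=\boldsymbol b_t+\sum_\ell\mathbf A_{t,\ell}\,\boldsymbol y_{t-\ell}$, where*

$$
\mathbf A_{t,\ell}=\sum_{m=1}^H\alpha^m_{t,\ell}\mathbf B^m,
\qquad
\boldsymbol b_t=\boldsymbol b_\mu+\mathbf W_\mu\sum_{m=1}^H\mathbf W^{O,m}\mathbf W_v^m\mathbf P\boldsymbol\alpha_t^m. \tag{5}
$$

*Moreover:*

*(i) $\operatorname{rank}\mathbf B^m\le\min\{n,d,d_v\}$;*

*(ii) $\operatorname{col}\mathbf A_{t,\ell}\subseteq\operatorname{col}\mathbf W_\mu$ and $\operatorname{row}\mathbf A_{t,\ell}\subseteq\operatorname{row}\mathbf W_x$, so $\operatorname{rank}\mathbf A_{t,\ell}\le d$;*

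*(iii) $[\operatorname{vec}\mathbf A_{t,1}\ \cdots\ \operatorname{vec}\mathbf A_{t,L}]=[\operatorname{vec}\mathbf B^1\ \cdots\ \operatorname{vec}\mathbf B^H]\,\mathbf M_t^\top$, which has rank at most $\min\{H,L\}$.*

*Proof.* Inserting (1) in (3) gives $g(\mathbf Y_t)=\boldsymbol b_t+\sum_m\mathbf B^m\mathbf Y_t\boldsymbol\alpha_t^m$, which is the stated form. Parts (i) and (ii) are read off the factors of $\mathbf B^m$, and (iii) is (5) vectorized. □

### 2.3 From VARs and factor models to attention

**Assumption 1.** *The mixing matrix $\mathbf M_t=\mathbf M$ does not depend on the window and has rank $L$. In particular, $H\ge L$.*

This is ADRR's hypothesis. They obtain constancy by imposing

$$
\mathbf W_q^m\mathbf W_x=\mathbf W_k^m\mathbf W_x=\mathbf 0\quad\text{for all }m. \tag{6}
$$

Let $\mathbf N\in\mathbb R^{H\times L}$ be any matrix with $\mathbf M\mathbf N=\mathbf I_L$.

**Proposition 2** (Nesting). *Fix $\mathbf W_\mu$, $\mathbf W_x$, $\mathbf P$ and score parameters satisfying Assumption 1. Consider a target (4) in either of two cases:*

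*(i) VAR: the $\mathbf A_\ell$ are arbitrary, $d,d_v\ge n$, and $\operatorname{rank}\mathbf W_\mu=\operatorname{rank}\mathbf W_x=n$.*

*(ii) Factor VAR: $\mathbf A_\ell=\boldsymbol\Lambda\boldsymbol\Phi_\ell\boldsymbol\Gamma$ with $\boldsymbol\Lambda\in\mathbb R^{n\times r}$, $\boldsymbol\Phi_\ell\in\mathbb R^{r\times r}$ and $\boldsymbol\Gamma\in\mathbb R^{r\times n}$; $d,d_v\ge r$; and $\mathbf W_\mu=[\boldsymbol\Lambda\ \ \mathbf 0]$, $\mathbf W_x=[\boldsymbol\Gamma^\top\ \ \mathbf 0]^\top$.*

*Then $\mathbf W_v^m$, $\mathbf W^{O,m}$ and $\boldsymbol b_\mu$ can be chosen so that the model represents the target, with*

$$
\mathbf B^m=\sum_{\ell=1}^LN_{m\ell}\,\mathbf A_\ell. \tag{7}
$$

*In case (i) with $H>L$, the matrices $\mathbf B^m$ of a representation are not unique.*

*Proof.* In both cases $\mathbf A_\ell=\mathbf W_\mu\mathbf K_\ell\mathbf S\mathbf W_x$ with $\mathbf K_\ell\in\mathbb R^{d\times d_v}$ and a single $\mathbf S\in\mathbb R^{d_v\times d}$. In (i), take for $\mathbf S$ a left inverse of $\mathbf W_x$ and for $\mathbf K_\ell$ a solution of $\mathbf W_\mu\mathbf K_\ell=\mathbf A_\ell$. In (ii), take $\mathbf S=\mathbf I_r$ and $\mathbf K_\ell=\boldsymbol\Phi_\ell$. Pad with zeros to the stated sizes.

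Give every head the value matrix $\mathbf W_v^m=\mathbf S$. Then

$$
\mathbf C_t=\mathbf S\mathbf X_t\mathbf M,\qquad\text{so}\qquad\mathbf S\mathbf X_t=\mathbf C_t\mathbf N. \tag{8}
$$

Column $\ell$ says that $\mathbf S\mathbf W_x\boldsymbol y_{t-\ell}=\sum_mN_{m\ell}\,\boldsymbol c_t^m-\mathbf S\boldsymbol p_\ell$. Substituting in the target,

$$
\boldsymbol a_0+\sum_\ell\mathbf A_\ell\,\boldsymbol y_{t-\ell}
=\underbrace{\boldsymbol a_0-\mathbf W_\mu\sum_\ell\mathbf K_\ell\mathbf S\boldsymbol p_\ell}_{\boldsymbol b_\mu}
+\mathbf W_\mu\sum_m\underbrace{\Big(\sum_\ell N_{m\ell}\mathbf K_\ell\Big)}_{\mathbf W^{O,m}}\boldsymbol c_t^m. \tag{9}
$$

The right side is the model (3), and $\mathbf B^m=\mathbf W_\mu\mathbf W^{O,m}\mathbf S\mathbf W_x$ is (7).

If $H>L$, pick $\boldsymbol z\ne\mathbf 0$ with $\mathbf M\boldsymbol z=\mathbf 0$, so that $\mathbf C_t\boldsymbol z=\mathbf 0$. In case (i) the first step supplies $\mathbf K$ with $\mathbf W_\mu\mathbf K\mathbf S\mathbf W_x=\mathbf I_n$. Adding $z_m\mathbf K$ to each $\mathbf W^{O,m}$ preserves $g$ and adds $z_m\mathbf I_n$ to $\mathbf B^m$. □

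### 2.4 Comparison with earlier proofs

**Coverage.** Proposition 1 contains ADRR's Propositions 2, 3 and 5. Proposition 2(i) contains their Proposition 4: with $\mathbf N=\mathbf M^\top(\mathbf M\mathbf M^\top)^{-1}$, the $(i,j)$ entry of (7) is their minimum-norm formula (22).

Proposition 2(ii), with $\boldsymbol\Gamma$ a left inverse of $\boldsymbol\Lambda$, is their Proposition 6. Indeed, if $\boldsymbol y_t=\boldsymbol\Lambda\boldsymbol f_t$ and $\boldsymbol f_t$ is a VAR with coefficients $\boldsymbol\Phi_\ell$, then $\boldsymbol f_t=\boldsymbol\Gamma\boldsymbol y_t$, so $\boldsymbol y_t$ is a VAR with coefficients $\boldsymbol\Lambda\boldsymbol\Phi_\ell\boldsymbol\Gamma$. The rank statements in that proposition are visible in this product. Its columns lie in $\operatorname{col}\boldsymbol\Lambda$, its rows lie in $\operatorname{row}\boldsymbol\Gamma$, and all such products lie in a space of dimension at most $r^2$.

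**What is removed.** ADRR's proof is also elementary, and both proofs use one-sided inverses of $\mathbf M$, $\mathbf W_\mu$ and $\mathbf W_x$. The other steps compare as follows.

| Step | ADRR | Proposition 2 |
|---|---|---|
| Expand attention as a VAR | Starting point | Not used |
| Match coefficients | $n^2$ linear systems, then reassembly | Not used |
| Find value and output matrices | Lift, rank bound and rank factorization for each head | Read off (9) |
| Factor model | Argument repeated in factor space | Same identity |
| Intercept | Not treated | Read off (9) |

The construction also shows that the heads need not depend on the target. In case (i), one fixed set of heads serves every VAR, and only $\boldsymbol b_\mu$ and the $\mathbf W^{O,m}$ change, linearly in the VAR coefficients.

The machine learning constructions do not offer a shorter route. The main constructions of Cordonnier et al. (2020) and Li et al. (2021) use weights equal to zero or one, which finite scores cannot produce. De Feo (2026) has the broader goal of realizing neural networks. His theorem uses residual and feedforward sublayers, an embedding of his own design, and a width that exceeds $2n$ in the present notation.

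## 3 Constant Attention Weights

This section asks when Assumption 1 can hold. Throughout, $\boldsymbol e_1$ is the first unit vector of $\mathbb R^{d_k}$, and $d_k\ge1$ is arbitrary.

### 3.1 One spare coordinate is sufficient

**Proposition 3** (Geometric lag weights). *Let $H\ge L$ and $\operatorname{rank}\mathbf W_x<d$. Then there are $\mathbf P$, $\mathbf W_q^m$ and $\mathbf W_k^m$ satisfying (6) and Assumption 1. If head-specific biases $b_\ell^m$ may be added to the scores (2), no condition on $\mathbf W_x$ is needed.*

*Proof.* Take a unit vector $\boldsymbol u$ with $\boldsymbol u^\top\mathbf W_x=\mathbf 0$, and set

$$
\boldsymbol p_\ell=\ell\,\boldsymbol u,\qquad
\mathbf W_k^m=\boldsymbol e_1\boldsymbol u^\top,\qquad
\mathbf W_q^m=\sqrt{d_k}\,(\log m)\,\boldsymbol e_1\boldsymbol u^\top.
$$

With biases, set instead $\mathbf W_q^m=\mathbf W_k^m=\mathbf 0$ and $b_\ell^m=\ell\log m$. Either way (6) holds and the scores are $\ell\log m$, so $\boldsymbol\alpha^m$ is a positive multiple of $(1,m,\dots,m^{L-1})^\top$. If $\boldsymbol w^\top\mathbf M=\mathbf 0$, the polynomial $\sum_\ell w_\ell z^{\ell-1}$ has degree below $L$ and vanishes at $z=1,\dots,H$. Hence $\boldsymbol w=\mathbf 0$. □

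**Example 1** (An AR(2) from two averages). Let $n=1$, $L=H=d=2$, $\boldsymbol x_{t-\ell}=(y_{t-\ell},\ell)^\top$ and $\mathbf S=(1,0)$. The heads of Proposition 3 return

$$
c_t^1=\tfrac12y_{t-1}+\tfrac12y_{t-2},\qquad c_t^2=\tfrac13y_{t-1}+\tfrac23y_{t-2}.
$$

Equation (8) reads $y_{t-1}=4c_t^1-3c_t^2$ and $y_{t-2}=3c_t^2-2c_t^1$. Therefore

$$
a_1y_{t-1}+a_2y_{t-2}=(4a_1-2a_2)\,c_t^1+3(a_2-a_1)\,c_t^2.
$$

### 3.2 One spare coordinate is necessary

If $\operatorname{rank}\mathbf W_x=d$, condition (6) forces $\mathbf W_q^m=\mathbf W_k^m=\mathbf 0$. Without biases all weights are then uniform, and $\mathbf M$ has rank one. Allowing the weights to depend on the data does not help.

**Proposition 4** (No spare coordinate). *Let the scores be given by (2), without biases, and let $\operatorname{rank}\mathbf W_x=d$. If the model represents (4), then $\mathbf A_1=\dots=\mathbf A_L$.*

*Proof.* Since $\mathbf W_x$ is onto, some window $\mathbf Y^0$ has $\mathbf P+\mathbf W_x\mathbf Y^0=\mathbf 0$. Fix $\mathbf Z=[\boldsymbol z_1\ \cdots\ \boldsymbol z_L]\in\mathbb R^{n\times L}$. At the window $\mathbf Y^0+\varepsilon\mathbf Z$ the embedding is $\varepsilon\mathbf W_x\mathbf Z$. The scores are therefore $O(\varepsilon^2)$, and each entry of the weight vectors $\boldsymbol\alpha^m(\varepsilon)$ tends to $1/L$ as $\varepsilon\to0$. By (4) and (3),

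$$
\sum_\ell\mathbf A_\ell\boldsymbol z_\ell
=\frac{g(\mathbf Y^0+\varepsilon\mathbf Z)-g(\mathbf Y^0)}{\varepsilon}
=\sum_m\mathbf B^m\mathbf Z\boldsymbol\alpha^m(\varepsilon)
\;\longrightarrow\;\Big(\frac1L\sum_m\mathbf B^m\Big)\sum_\ell\boldsymbol z_\ell.
$$

As $\mathbf Z$ is arbitrary, every $\mathbf A_\ell$ equals $L^{-1}\sum_m\mathbf B^m$. □

**Corollary 1** (Sharp embedding dimension). *Let $H\ge L\ge2$ and $d_v\ge n$. The model (1)–(3) represents every VAR($L$) conditional mean if and only if $d\ge n+1$. With head-specific score biases, it does so if and only if $d\ge n$.*

*Proof.* Sufficiency follows from Propositions 2 and 3. For necessity, take the stable VAR with $\mathbf A_\ell=2^{-\ell}\mathbf I_n$. The model depends on $\boldsymbol y_{t-1}$ only through $\mathbf W_x\boldsymbol y_{t-1}$, and $\mathbf A_1$ is invertible, so $\operatorname{rank}\mathbf W_x=n\le d$. Without biases, Proposition 4 excludes $d=n$. □

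ADRR's Proposition 4 is correct as a statement conditional on the mixing matrix. Their summary after their Example 2, that $d,d_v\ge n$ suffices, needs either $d\ge n+1$ or the score biases that appear in their single-head equation (6) but not in their multi-head equation (15). Likewise, for $L\ge2$, the weights assumed in their Proposition 6 require $d\ge r+1$ or biases.

## 4 Approximation of Dynamic Factor Models

ADRR's Proposition 7 applies the nesting result to factor dynamics with infinitely many lags. The following version accounts for the spare coordinates. It also gives an architecture whose width and number of heads do not grow with $L$.

**Corollary 2** (Infinitely many lags). *Let $\boldsymbol\mu_t^\star=\boldsymbol a_0+\sum_{\ell\ge1}\boldsymbol\Lambda\boldsymbol\Phi_\ell\boldsymbol\Gamma\boldsymbol y_{t-\ell}$, with $\boldsymbol\Phi_\ell\in\mathbb R^{r\times r}$. Suppose that $\|\boldsymbol\Lambda\boldsymbol\Phi_\ell\boldsymbol\Gamma\|_{\rm op}\le C\varrho^\ell$ for some $\varrho\in(0,1)$, and that $\sup_t\mathbb E\|\boldsymbol y_t\|^2\le\sigma^2$. Let $d_v\ge r$, and let either (a) $H\ge L$ and $d\ge r+1$, or (b) $H=r^2+1$ and $d=r^2+r+1$. Then some model (1)–(3) satisfies*

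$$
\big(\mathbb E\|\boldsymbol\mu_t^\star-g(\mathbf Y_t)\|^2\big)^{1/2}\le\frac{C\sigma\varrho^{L+1}}{1-\varrho}.
$$

*With head-specific score biases, $d=r$ suffices in both cases.*

*Proof.* By Minkowski's inequality, the terms with $\ell>L$ have root mean square at most $\sum_{\ell>L}C\sigma\varrho^\ell$. It therefore suffices to represent the sum truncated at $L$. In case (a), Propositions 2(ii) and 3 do so.

In case (b), take $\mathbf W_\mu$, $\mathbf W_x$ and $\mathbf W_v^m=\mathbf S$ as in Proposition 2(ii). Let $\boldsymbol\phi_{ij}=([\boldsymbol\Phi_1]_{ij},\dots,[\boldsymbol\Phi_L]_{ij})^\top$. Choose $\kappa$ so that the $r^2$ vectors $\boldsymbol\phi_{ij}+\kappa\mathbf 1$ have positive entries, and list them as $\boldsymbol w^1,\dots,\boldsymbol w^{r^2}$. Let $\boldsymbol u_0,\dots,\boldsymbol u_{r^2}$ be the last $r^2+1$ unit vectors of $\mathbb R^d$, and set

$$
\boldsymbol p_\ell=\boldsymbol u_0+\sum_{m=1}^{r^2}(\log w_\ell^m)\,\boldsymbol u_m,\qquad
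\mathbf W_q^m=\sqrt{d_k}\,\boldsymbol e_1\boldsymbol u_0^\top,\qquad
\mathbf W_k^m=\boldsymbol e_1\boldsymbol u_m^\top\qquad(m\le r^2).
$$

Head $m$ then has scores $\log w_\ell^m$, which biases would supply directly. Give the last head zero scores. The columns of $\mathbf M$ are positive multiples of $\boldsymbol w^1,\dots,\boldsymbol w^{r^2},\mathbf 1$, so $\boldsymbol\phi_{ij}=\mathbf M\boldsymbol\nu_{ij}$ for some $\boldsymbol\nu_{ij}$.

Since $\mathbf C_t=(\mathbf S\mathbf P+\boldsymbol\Gamma\mathbf Y_t)\mathbf M$, coordinate $i$ of $\sum_{\ell\le L}\boldsymbol\Phi_\ell\boldsymbol\Gamma\boldsymbol y_{t-\ell}$ equals

$$
\sum_{j=1}^r[\boldsymbol\Gamma\mathbf Y_t\boldsymbol\phi_{ij}]_j=\sum_{j=1}^r[\mathbf C_t\boldsymbol\nu_{ij}-\mathbf S\mathbf P\boldsymbol\phi_{ij}]_j,
$$

where $\boldsymbol\Gamma$ is padded with zero rows in the formula for $\mathbf C_t$ if $d_v>r$. This is affine in the head outputs. Multiplying by $\boldsymbol\Lambda$ and adding $\boldsymbol a_0$ gives the form (3). □

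## 5 Conclusion

Attention with constant weights of full rank and a common value matrix is a change of regressors. The identity $\mathbf S\mathbf X_t=\mathbf C_t\mathbf N$ undoes that change, and substituting it in a VAR or a factor VAR proves that attention nests both. For applied work, Corollary 1 gives a specification rule: a model meant to contain the unrestricted linear VAR should have head-specific score biases or at least one embedding coordinate more than it has variables.

## References

Almon, S. (1965). The distributed lag between capital appropriations and expenditures. *Econometrica*, 33(1):178–196.

Antolín-Díaz, J. and Rubio-Ramírez, J. F. (2026). Attention-based vector autoregressions. Working paper, January 2026 version.

Cordonnier, J.-B., Loukas, A., and Jaggi, M. (2020). On the relationship between self-attention and convolutional layers. In *International Conference on Learning Representations*. arXiv:1911.03584.

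de Feo, F. (2026). Approximation theory for Transformers. *arXiv preprint arXiv:2612.28866*.

Duthé, G., Evangelou, N., Liu, W., Kevrekidis, I. G., and Chatzi, E. (2025). A mechanistic analysis of Transformers for dynamical systems. *arXiv preprint arXiv:2512.21113*.

Koyck, L. M. (1954). *Distributed Lags and Investment Analysis*. North-Holland, Amsterdam.

Li, S., Chen, X., He, D., and Hsieh, C.-J. (2021). Can Vision Transformers perform convolution? *arXiv preprint arXiv:2111.01353*.

Lu, J. and Yang, S. (2025). Linear Transformers as VAR models: Aligning autoregressive attention mechanisms with autoregressive forecasting. In *Proceedings of the 42nd International Conference on Machine Learning*, volume 267 of *PMLR*, pages 40848–40867.

Wang, D., Zheng, Y., Lian, H., and Li, G. (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. *Journal of the American Statistical Association*, 117(539):1338–1356.
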